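# One Bound Fits Both: A Short Proof of the Guarantees for Bandit-Based Sampler Combination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SamComb estimates an aggregate query by dividing a budget of $n$ tuples among several samplers, using either $\epsilon_t$-greedy or a lower confidence bound (LCB) strategy. Its main guarantee is that each sub-optimal sampler receives $O(\ln n)$ tuples, so that the combined estimator is asymptotically as accurate as the best sampler. The existing proof has a separate analysis for each strategy. We derive both from one confidence bound, whose proof is Hoeffding's inequality and a geometric series. For LCB, the confidence level is set by the iteration number. For $\epsilon_t$-greedy, it is set by the random number of exploration steps, which removes the cutoff, the case split and Bernstein's inequality from the classical argument. We also show that the published condition for $\epsilon_t$-greedy gives a logarithmic budget almost surely, but needs a correction to give it in expectation.

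## 1 INTRODUCTION

A database system can answer an aggregate query quickly by reading a random sample. The error depends on the sampler, and the best sampler changes from query to query. Peng et al. [8] proposed SamComb, which treats samplers as the arms of a multi-armed bandit and learns their variances while answering the query. They state that each sub-optimal sampler receives a logarithmic budget, and deduce that the combined estimator is asymptotically optimal.

**Two Strategies, Two Proofs.** The analysis of $\epsilon_t$-greedy in [8] follows Auer et al. [1]. It chooses a cutoff for the number of batches and splits the error probability there. It then uses Hoeffding's inequality above the cutoff, and a variance computation and Bernstein's inequality below it. LCB is treated by a second argument, and each of the two weighting rules has its own calculation.

**One Bound.** Our observation is that the number of exploration steps need not be shown to be large. This number is independent of the data, so it can serve directly as the *confidence level* in the bound that LCB already needs. The failure probability then becomes a product over independent coins.

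This paper contributes the following:

1. We prove the allocation guarantees for both strategies from one lemma, and treat both weighting rules with one chain of inequalities. No bandit theorem and no lemma proved in [8] is used.
2. We prove asymptotic optimality of $\epsilon_t$-greedy for all parameter values. We show by example that the bound on its *expected* budget needs a condition on the best sampler, which [8] uses but does not state.
3. We check that optimality also holds for the actual error of the adaptive estimator, and not only for the fixed-sample variance formula used in [8].

Section 2 states the theorem, and Sections 3 and 4 contain its entire proof. Section 5 treats the actual error. Section 6 discusses earlier work, and Section 7 concludes.

## 2 PROBLEM FORMALIZATION

We recall the setting of [8] and then state the result.

### 2.1 Sampler

Fix a finite table, a SUM query with answer $\mu$, and $k$ samplers that draw tuples independently with replacement. A tuple that contributes $y$ to the query and is drawn with probability $p>0$ yields the *value* $y/p$. The values from sampler $j$ have mean $\mu$ and variance $V_j$. Let $*$ be a sampler of least variance and put $\Delta_j=V_j-V_*$. Sampler $i$ is *sub-optimal* if $\Delta_i>0$.

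Tuples are drawn in batches of fixed size $b\ge2$. The *batch estimate* is the unbiased sample variance of a batch. For sampler $j$ it has mean $V_j$ and, as in [8], is assumed to lie in $[0,u_j]$.

We regard each sampler's infinite sequence of batches as drawn in advance. Let $\hat V_j(s)$ be the average of its first $s$ batch estimates.

### 2.2 Sampler Combination Framework

**Budget Allocation.** SamComb reads one batch from each sampler, and then one batch in each iteration $t=1,\dots,T$. The total budget is $n=b(k+T)$, of which sampler $j$ receives $n_j$. Let $N_j(t)\ge1$ count the batches read from $j$ before iteration $t$, and write $\hat V_j=\hat V_j(N_j(t))$ when $t$ is clear.

- *$\epsilon_t$-greedy.* Given $c,d>0$, let $\epsilon_t=\min\{1,ck/(d^2t)\}$. An independent coin $G_t$ equals each of $1,\dots,k$ with probability $\epsilon_t/k$, and equals $0$ otherwise. If $G_t\ne0$, select sampler $G_t$. If $G_t=0$, select a sampler minimizing $\hat V_j$.
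- *LCB.* Select a sampler minimizing $\hat V_j-r_j$, where $r_j=u_j\sqrt{\ln t/N_j(t)}$.

Ties may be broken by any rule that depends only on the past. Neither strategy depends on $T$, so one infinite run covers all budgets.

**Weight Allocation.** The answer is $q=\sum_jw_jq_j$, where $q_j$ is the average of the values read from sampler $j$. The weights sum to one. They are either *proportional-to-size*, $w_j=n_j/n$, or *pseudo-optimal*, $w_j\propto n_j/V_j$. The latter use exact variances, as assumed in [8, Lemma 5].

Following [8], we measure the result by

$$\Phi=\sum_j w_j^2\frac{V_j}{n_j},\qquad \mathrm{gap}=\frac{\Phi-V_*/n}{V_*/n}.$$

Here $V_*/n$ is the variance obtained by giving the whole budget to the best sampler. Statements about the gap or the pseudo-optimal weights assume $V_*>0$, so that these are defined.

### 2.3 Theoretical Guarantee

For a sub-optimal sampler $i$, put $\eta_i=\Delta_i/\max\{u_i,u_*\}$. Since $\Delta_i\le V_i\le u_i$, we have $\eta_i\le1$. Consider the condition

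$$c>5\quad\text{and}\quad 0<d\le\eta_i\ \text{ for every sub-optimal } i. \tag{1}$$

The following theorem collects Lemmas 2, 4, 5 and 6 of [8]. As there, the instance and the parameters are fixed while $n\to\infty$.

**THEOREM 1.** *The following hold for every sub-optimal sampler $i$ and both weighting rules.*

*(a) Under LCB, and under $\epsilon_t$-greedy with condition (1),*

$$\mathbb E[n_i]=O(\ln n)\quad\text{and}\quad \mathbb E[\mathrm{gap}]=O\Big(\frac{\ln n}{n}\Big).$$

*(b) Under LCB, and under $\epsilon_t$-greedy with any $c,d>0$, we have $\mathbb E[\mathrm{gap}]\to0$. Moreover, almost surely $n_i=O(\ln n)$ and $\mathrm{gap}=O(\ln n/n)$, with constants that may depend on the run.*

**The Condition on $d$.** The statement of [8, Lemma 2] asks only for $c>5$ and $d\le\Delta_i/u_i$. Under that hypothesis, part (b) gives asymptotic optimality and an almost surely logarithmic budget. The proof in [8] bounds the expected budget. In doing so it applies the same tail estimate to the best sampler, which also requires $d\le\Delta_i/u_*$. The two requirements together are (1). Appendix A shows that the second cannot simply be dropped.

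**PROPOSITION 1.** *There is an instance with two samplers, $c>5$ and $0<d\le\Delta_2/u_2$, on which $\epsilon_t$-greedy gives the sub-optimal sampler an expected budget $\mathbb E[n_2]=\Omega(n^{0.8})$.*

## 3 ALLOCATION PHASE

We prove the confidence bound in Section 3.1 and apply it in Sections 3.2 and 3.3.

### 3.1 Confidence Bound

Hoeffding's inequality [4] says that the average of $s$ independent variables in $[0,u]$ differs from its mean by at least $z>0$ with probability at most $2e^{-2sz^2/u^2}$. (The log moment generating function of each centered variable has as its second derivative the variance of a law on $[0,u]$, which is at most $u^2/4$. The function is therefore at most $\lambda^2u^2/8$. Now apply Markov's inequality with $\lambda=\pm4z/u^2$.)

**LEMMA 1.** *Fix $\delta>0$. For $x\ge0$, let $B_j(x)$ be the event that*

$$\big(\hat V_j(s)-V_j\big)^2\ge\delta^2+\frac{u_j^2x}{s}\quad\text{for some } s\ge1.$$

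*Then $\Pr(B_j(x))\le(u_j/\delta)^2e^{-2x}$.*

PROOF. If $u_j=0$, the event is empty. Otherwise its probability is at most

$$\sum_{s\ge1}2e^{-2x-2s\delta^2/u_j^2}=\frac{2e^{-2x}}{e^{2\delta^2/u_j^2}-1}\le\frac{u_j^2}{\delta^2}e^{-2x}.\qquad\square$$

Outside $B_j(x)$ the error is controlled for every $s$. We may therefore substitute the data-dependent count $s=N_j(t)$.

### 3.2 $\epsilon_t$-greedy

Let $R_j(t)$ be the number of coins among $G_1,\dots,G_t$ that equal $j$. Because of the initial batch, $N_j(t)\ge R_j(t)$. The mean of $R_j(t)$ is

$$\Lambda_t=\sum_{\tau\le t}\frac{\epsilon_\tau}{k}=\frac{c}{d^2}\ln t+O(1).$$

Lemma 2 uses a confidence level proportional to $R_j(t)$.

**LEMMA 2.** *Under $\epsilon_t$-greedy, every sub-optimal sampler $i$ has $\mathbb E[n_i]=o(n)$. If (1) holds, then $\mathbb E[n_i]=O(\ln n)$.*

PROOF. Take $\delta^2=\Delta_i^2/8$ and $x_j=\eta_i^2R_j(t)/8$, and let $F_t=B_i(x_i)\cup B_*(x_*)$. Outside $F_t$, both $j=i$ and $j=*$ satisfy

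$$(\hat V_j-V_j)^2<\frac{\Delta_i^2}{8}+\frac{u_j^2\eta_i^2}{8}\le\Big(\frac{\Delta_i}{2}\Big)^2.$$

Then $\hat V_i>\hat V_*$, so $i$ is selected only if $G_t=i$. Hence

$$\frac{n_i}{b}\le1+R_i(T)+\sum_{t\le T}\mathbf 1_{F_t}. \tag{2}$$

The coins are independent of the batches, so we can condition on them and apply Lemma 1. Since $R_i(t)$ and $R_*(t)$ have the same law,

$$\Pr(F_t)\le\frac{16}{\eta_i^2}\,\mathbb E\big[e^{-\eta_i^2R_i(t)/4}\big]
=\frac{16}{\eta_i^2}\prod_{\tau\le t}\Big(1-\big(1-e^{-\eta_i^2/4}\big)\frac{\epsilon_\tau}{k}\Big)
\le\frac{16}{\eta_i^2}\,e^{-\eta_i^2\Lambda_t/5}.$$

The last step uses $1-z\le e^{-z}$ and $1-e^{-\eta_i^2/4}\ge\eta_i^2/(4+\eta_i^2)\ge\eta_i^2/5$.

Thus $\Pr(F_t)=O(t^{-\beta})$ with $\beta=c\eta_i^2/(5d^2)$. This always tends to zero, and it is summable under (1). Take expectations in (2). $\square$

### 3.3 LCB

Lemma 3 uses the same bound at level $\ln t$.

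**LEMMA 3.** *Under LCB, every sub-optimal sampler $i$ has $\mathbb E[n_i]=O(\ln n)$.*

PROOF. Take $\delta=\Delta_i/4$ and $F_t=B_i(\ln t)\cup B_*(\ln t)$. Outside $F_t$ we have $|\hat V_j-V_j|<\delta+r_j$ for $j=i,*$. If $i$ is selected in such an iteration, then

$$V_i-\delta-2r_i<\hat V_i-r_i\le\hat V_*-r_*<V_*+\delta.$$

So $r_i>\Delta_i/4$, which gives $N_i(t)<16u_i^2\ln T/\Delta_i^2$. Each selection increases $N_i$ by one, and hence

$$\frac{n_i}{b}\le1+\frac{16u_i^2\ln T}{\Delta_i^2}+\sum_{t\le T}\mathbf 1_{F_t}. \tag{3}$$

Lemma 1 gives $\Pr(F_t)=O(t^{-2})$. Take expectations in (3). $\square$

The constant 16 is chosen for convenience. With level $\frac34\ln t$ and $\delta=\Delta_i/40$, the same argument replaces it by $(1+\sqrt3/2)^2/0.95^2$. This is below the constant 4 that appears in the proof in [8].

## 4 COMBINATION PHASE

Lemma 4 converts a budget bound into a gap bound.

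**LEMMA 4.** *For both weighting rules and every allocation,*

$$0\le\mathrm{gap}\le\frac{1}{nV_*}\sum_jn_j\Delta_j.$$

PROOF. A weighted harmonic mean lies between the minimum and the weighted arithmetic mean, so

$$V_*\le\frac{n}{\sum_jn_j/V_j}\le\frac1n\sum_jn_jV_j=V_*+\frac1n\sum_jn_j\Delta_j.$$

The second expression is $n\Phi$ for pseudo-optimal weights. The third is $n\Phi$ for proportional-to-size weights. $\square$

PROOF OF THEOREM 1. Lemmas 2, 3 and 4 give all the claims about expectations.

For the almost sure claims, we first note that only finitely many $F_t$ occur, almost surely. For LCB, this is because their probabilities are summable. For $\epsilon_t$-greedy, the events $F_t$ decrease, since $R_j(t)$ is nondecreasing, and their probabilities tend to zero.

Next, $\mathbb E[e^{R_i(T)}]=\prod_{t\le T}(1+(e-1)\epsilon_t/k)\le e^{2\Lambda_T}$. Markov's inequality gives $\Pr(R_i(T)\ge2\Lambda_T+2\ln T)\le T^{-2}$, so $R_i(T)=O(\ln T)$ almost surely by Borel–Cantelli.

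Now (2) and (3) give $n_i=O(\ln n)$ almost surely, and Lemma 4 bounds the gap. $\square$

## 5 EXTENSION TO THE ACTUAL ERROR

The quantity $\Phi$ is the variance of $q$ when the sample sizes are fixed in advance. In SamComb they depend on the data, a point that [8] does not address. We show that the guarantee survives. The first lemma is the identity of Neufeld et al. [7, Theorem 1], which we prove for completeness.

**LEMMA 5.** *With proportional-to-size weights, $q$ is unbiased and*

$$\operatorname{var}(q)=\mathbb E[\Phi]=\big(1+\mathbb E[\mathrm{gap}]\big)\frac{V_*}{n}.$$

PROOF. Let the $\ell$-th value read be $\mu+\xi_\ell$, and let $J_\ell$ be its sampler. The coins and the earlier draws determine $J_\ell$. Given these, $\xi_\ell$ has mean zero and variance $V_{J_\ell}$. Hence the $\xi_\ell$ are centered and uncorrelated. Since $q-\mu=\frac1n\sum_\ell\xi_\ell$, its variance is $n^{-2}\sum_\ell\mathbb E[V_{J_\ell}]=\mathbb E[\Phi]$. $\square$

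Pseudo-optimal weights have a random denominator and can introduce bias. We therefore bound the mean squared error, which also bounds the variance. The proof is in Appendix B.

**LEMMA 6.** *With pseudo-optimal weights, both strategies satisfy $\mathbb E[(q-\mu)^2]\le(1+o(1))V_*/n$. Under the hypotheses of Theorem 1(a), the term $o(1)$ can be taken to be $O(\ln n/n)$.*

## 6 RELATED WORK

The closest work falls into two groups.

**Bandit Analysis.** Both strategies and their logarithmic bounds go back to Auer et al. [1]. Their proof for $\epsilon_t$-greedy is the simplest earlier one we know, and it is the one followed in [8] and by Tracà et al. [9]. From it we keep the fact that exploration steps give a data-independent lower bound on the sample size.

Our other ingredients are also familiar. The slack $\delta$ that makes the union bound a geometric series appears in the UCB analysis of Lattimore and Szepesvári [6, Chapter 8]. The product in Lemma 2 is the usual first step of a Chernoff bound. Lemma 3 is the standard optimism argument, and taken alone it is about as long as its textbook versions. Krishnamurthy [5] gives a short common proof for many optimistic strategies at a fixed confidence level, which does not cover $\epsilon_t$-greedy.

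The step we have not seen elsewhere is to use the exploration count as the confidence level. It makes $\epsilon_t$-greedy a second application of the bound used for LCB, with no cutoff and no second concentration inequality.

Cowan and Katehakis [3] show that very little exploration suffices for almost sure bounds, and explain that such bounds need not hold in expectation. Theorem 1(b) and Proposition 1 are an instance of this distinction.

**Combining Estimators.** Neufeld et al. [7] reduced the adaptive combination of unbiased Monte Carlo estimators to a bandit problem. They proved that the suitably scaled excess error of the plain average equals the bandit regret. The batch-based framework and the guarantees studied here are due to Peng et al. [8].

## 7 CONCLUSION

We proved the guarantees of SamComb from one confidence bound, used at level $\ln t$ for LCB and at a level proportional to the exploration count for $\epsilon_t$-greedy. A comparison of harmonic and arithmetic means then handled both weighting rules. Asymptotic optimality holds for every choice of the $\epsilon_t$-greedy parameters. A logarithmic expected budget also requires them to reflect the range of the best sampler.

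## APPENDIX

Neither appendix is used in the proof of Theorem 1.

## A PROOF OF PROPOSITION 1

**The Instance.** Let $m=1000$ and $b=2$. The table has two tuples, contributing $1$ and $2m$.

- Sampler 1 draws them with probabilities $1/(1+m^2)$ and $m^2/(1+m^2)$. Its values are $1+m^2$ and $2(1+m^2)/m$, so $V_1=(m-2)^2$.
- Sampler 2 is uniform. Its values are $2$ and $4m$, so $V_2=(2m-1)^2$.

As in [8], let $u_j$ be the largest squared value of sampler $j$ minus the smallest. Then

$$\frac{\Delta_2}{u_2}=\frac{3m^2-3}{16m^2-4}\ge\frac16.$$

Take $c=6$ and $d=1/6$, so that $\Lambda_T\le216(1+\ln T)$.

A batch with values $z,z'$ has estimate $(z-z')^2/2$. For sampler 2 this is always below $8m^2$. Call a batch of sampler 1 *mixed* if it contains both tuples. A batch is mixed with probability $2m^2/(1+m^2)^2\ge m^{-2}$, and its estimate is then $(1+m^2)^2(1-2/m)^2/2\ge m^4/4$.

**A Misleading Start.** Put $S=1+432(1+\ln T)$ and $h=\lceil32S/m^2\rceil$. Let $E$ be the event that the first $h$ batches of sampler 1 are mixed and that $R_1(T)\le S-1$. By independence and Markov's inequality,

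$$\Pr(E)\ge\tfrac12m^{-2h}=\Omega(T^{-\gamma}),\qquad \gamma=\frac{2\cdot32\cdot432\,\ln m}{m^2}<0.2.$$

On $E$, every $s\le S$ satisfies

$$\hat V_1(s)\ge\min\{1,h/s\}\,\frac{m^4}{4}\ge8m^2.$$

By induction on $t\le T$, we have $N_1(t)=1+R_1(t-1)\le S$, and sampler 1 is selected only when $G_t=1$. Thus $n_2\ge b(T-S)$ on $E$, and $\mathbb E[n_2]=\Omega(n^{0.8})$. $\square$

## B PROOF OF LEMMA 6

We use the notation of Lemma 5. Put $\alpha=V_*/\max_jV_j$ and $a_\ell=V_*/V_{J_\ell}\in[\alpha,1]$. Then

$$q-\mu=\frac MW,\qquad M=\sum_\ell a_\ell\xi_\ell,\qquad W=\sum_\ell a_\ell.$$

Let $L$ be the total budget of the sub-optimal samplers. Since $\alpha n\le W\le n$ and $n-W\le L$,

$$\frac1{W^2}-\frac1{n^2}=\frac{(n-W)(n+W)}{n^2W^2}\le\frac{2L}{\alpha^2n^3}.$$

The terms of $M$ are martingale differences, so $\mathbb E[M^2]=\sum_\ell\mathbb E[a_\ell^2V_{J_\ell}]\le nV_*$. Therefore

$$\mathbb E[(q-\mu)^2]\le\frac{V_*}{n}+\frac{2\,\mathbb E[M^2L]}{\alpha^2n^3}. \tag{4}$$

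The table is finite, so these differences are bounded by a constant $K$. Azuma's inequality [2] states that $\Pr(|M|\ge z)\le2e^{-z^2/(2nK^2)}$. Integrating gives $\|M^2\|_r=O(n)$ for each fixed finite $r\ge1$. By Hölder's inequality, $\mathbb E[M^2L]\le O(n)\,\|L\|_p$ for each fixed $p>1$. It remains to bound $\|L\|_p$.

For any parameters, Lemmas 2 and 3 give $\|L\|_2^2\le n\,\mathbb E[L]=o(n^2)$. The last term of (4) is then $o(1/n)$.

Under the hypotheses of Theorem 1(a), the proofs of those lemmas give a $p\in(1,2]$ such that $\Pr(F_t)=O(t^{-p})$ for every sub-optimal sampler. Hence $\|\mathbf 1_{F_t}\|_p=O(1/t)$. Also $\|R_i(T)\|_p\le\|R_i(T)\|_2\le(\Lambda_T+\Lambda_T^2)^{1/2}$. The triangle inequality in (2) or (3) now gives $\|L\|_p=O(\ln n)$, so the last term of (4) is $O(\ln n/n^2)$. $\square$
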